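\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\No}{\mathrm{No}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\allowdisplaybreaks

\title{Rate Versus Decoding Cost in Deterministic $K$-Identification\\ over Slow Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the decoding cost of deterministic $K$-identification (DKI) over the power-constrained Gaussian channel with slow fading, where the gain is known to the receiver and bounded away from zero. The receiver may use random coins. Its front end, which holds the channel output, sends at most $a$ bits to the memory that holds the $K$ targets, and gets at most $b$ bits back. For $K$ polynomial in the codeword length $n$, we show that the largest codebook has
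\[
\log M=\tfrac n2\log\min\{n,\;a+b/K\}+O(n\log\log n).
\]
Consequently, if $K=n^\kappa$ targets, $\kappa\le 1$, are stored in polynomially many cells of $n\log n$ bits and the decoder reads $n^\tau$ cells, then the DKI capacity on the scale $2^{(n\log n)R}$ is exactly $\frac12\min\{1,1-\kappa+\tau\}$. At the full capacity $\frac12$, no code and no such data structure saves more than a factor $n^{o(1)}$ over reading the targets one by one. We also give bounds for all $K\le 2^n$, which agree up to $O(n\log\log n)$ when $b\le K$, and a lower bound for decoders based on hashing.
\end{abstract}

\section{Introduction}

In event-triggered communication, a receiver often needs to know only whether a message of interest was sent. This task is identification, introduced by Ahlswede and Dueck \cite{AD}. With a randomized encoder, the number of messages is doubly exponential in the codeword length $n$. Deterministic identification (DI) gives up that growth in return for a simpler transmitter, and it is often proposed for devices with few resources.

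Over Gaussian channels, DI codebooks are still super-exponential, of size $2^{(n\log n)R}$ \cite{SPBD}. The first bounds on the capacity were $\frac14$ and $1$. The upper bound was lowered to $\frac12$ in \cite{VDB}, and the lower bound was raised to $\frac38$ in \cite{Galaxy}. Colomer, Deppe, Boche and Winter \cite{CDBW} then showed that the capacity is $\frac12$; see also \cite{HB}.

In $K$-identification \cite{Ahl}, the receiver holds a set of $K$ target messages, unknown to the sender, and decides whether the sent message lies in it. Salariseddigh, Spahovic and Deppe \cite{SSD} studied the deterministic version (DKI) for the Gaussian channel with slow fading (GSF). For $K=n^\kappa$ and $\kappa\in[0,1)$, they placed the capacity between $\frac{1-\kappa}4$ and $1+\kappa$. The binary symmetric channel is treated in \cite{DSDB}. Since the errors in \cite{CDBW} decay faster than any polynomial, a union bound now gives the value $\frac12$ for the problem of \cite{SSD}.

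This leaves open the question that motivates the model. The reason given in \cite{SSD} for treating the targets as a set is that delay constraints may rule out comparing them one at a time. Yet the decoder of \cite{SSD} runs $K$ separate tests, and so does the one obtained from \cite{CDBW}. Can the code and a data structure for the targets be designed together so that the decision is faster? With a randomized encoder they can. The sender transmits a short seed and a hash value, and the receiver looks up one bit in a table of polynomial size; cf.\ \cite{BMRV}. We determine how much rate a deterministic encoder must give up for a faster decision.

The question resembles near neighbor search. There, lower bounds are known from asymmetric communication \cite{MNSW,AIP}, from metric expansion \cite{PTW}, for hashing \cite{Dub,ALRW} and for filters \cite{GPSS}. These bounds rely on a hard distribution of points in the ambient space, or on its expansion. In DKI the targets must be codewords, and the designer chooses the code so as to make the search easy. Below the Shannon capacity the designer succeeds, because decoding removes the noise and leaves an exact dictionary query. A converse must therefore find a hard instance inside \emph{every} large codebook. We know of no earlier result of this kind for DI or DKI over Gaussian channels.

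\subsection{Contributions}

Throughout, the gain is bounded away from zero and known to the receiver. The encoder is deterministic, and the decoder may use coins.

\begin{itemize}
\item[$\blacklozenge$] \textbf{Codebook Size.} Suppose that the front end of the receiver sends at most $a$ bits to the target memory and receives at most $b$ bits, in any number of rounds. For polynomial $K$, the optimal code has $\log M=\frac n2\log\min\{n,a+b/K\}$ up to $O(n\log\log n)$. Theorem~\ref{th:main} gives bounds for every $K\le2^n$, which match to the same precision when $b\le K$.

\item[$\blacklozenge$] \textbf{Capacity With Limited Memory Access.} Let $K=n^\kappa$ with $\kappa\le1$, a range that contains that of \cite{SSD}. With $n^\tau$ probes into a polynomial table of $(n\log n)$-bit cells, the capacity is $\frac12\min\{1,1-\kappa+\tau\}$ (Theorem~\ref{th:probe}). For $K=1$, logarithmic words and polynomial memory, the optimal decoding time at rate $R\in(0,\frac12)$ is $n^{2R+o(1)}$.

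\item[$\blacklozenge$] \textbf{Hashing.} Let $R>0$ and $K\le2^n$. Suppose that the targets are filed in buckets defined independently of the target set, with at most $2^{O(n^R)}$ buckets per message and per channel output. Then the opened buckets hold $\Omega(K)$ entries in the worst case (Theorem~\ref{th:bucket}).

\item[$\blacklozenge$] \textbf{Technical Novelty.} The converse rests on two new steps. First, every large codebook carries a prior with small atoms which, after slight smoothing, concentrates like a Gaussian. Second, we split the channel noise into two parts and show that a decoder with little communication cannot notice the smaller part. The second step uses an inequality of Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS}, which builds on \cite{LCV} and implies the Gap-Hamming bound of \cite{CR}. Our code adapts the nested spheres of \cite{Galaxy,CDBW} so that each test can be run on a small sample of coordinates.
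\end{itemize}

\subsection{Organization}

Section~\ref{sec:model} defines the channel and the decoders. Section~\ref{sec:results} states and proves the theorems, and Section~\ref{sec:summary} lists what remains open. The appendices prove the lemmas of the converse.

\subsection{Notations}

We write $[\![M]\!]=\{1,\dots,M\}$ and $x^+=\max\{x,0\}$. Bold letters are vectors, and $\|\cdot\|$ is the Euclidean norm. The symbol $\log$ denotes the binary logarithm. Entropy $H$, mutual information $I$ and divergence $D$ are in nats. The total variation distance is $\mathrm{TV}$, so Pinsker's inequality reads $\mathrm{TV}\le\sqrt{D/2}$. For a measure $W$, we write $Wf=\int f\,dW$. All sets and maps are measurable.

\section{System Model and Preliminaries}\label{sec:model}

\subsection{System Model}

Message $i\in[\![M]\!]$ is sent as a codeword $\bv c_i\in\R^n$ with $\|\bv c_i\|^2\le nP$. The output of the GSF is
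\[
\bv Y=g\,\bv c_i+\bv Z,\qquad \bv Z\sim\mathcal N(0,\sigma^2I_n).
\]
The gain $g$ is constant over the block, is known to the receiver, and lies in a set $\G\subset\R$ with $\gamma=\inf_{g\in\G}|g|>0$. We put $\Gamma=\gamma^2P/\sigma^2$. The receiver holds a target set $\K\subset[\![M]\!]$ of size $K$ and must decide whether $i\in\K$.

\subsection{DKI Coding With Limited Decoding Cost}

We divide the receiver into a \emph{front end}, which knows $(\bv Y,g)$, and a \emph{memory}, which knows $\K$. Both know the codebook, and their local computation is free.

\begin{definition}[DKI code with an $(a,b)$-decoder]\label{def:code}
An $(a,b)$-\emph{protocol} is a finite binary tree whose leaves are labelled Yes or No. Each inner node belongs to one of the two units, which selects a child as a function of its own input. Every path from the root has at most $a$ nodes of the front end and at most $b$ nodes of the memory. An $(a,b)$-\emph{decoder} is an $(a,b)$-protocol drawn at random, independently of the message, the targets and the channel.

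A codebook and a decoder form a DKI code with errors $(e_1,e_2)$ if, for every $g\in\G$, every $\K$ and every sent message $i$,
\[
\Pr(\No)\le e_1\quad\text{if } i\in\K,\qquad\qquad \Pr(\mathrm{Yes})\le e_2\quad\text{if } i\notin\K .
\]
The largest size $M\ge K$ of such a code is denoted by $M^*(n,K,a,b)$.
\end{definition}

Every decision rule, including the union decoders of \cite{SSD}, is a $(1,\lceil K\log M\rceil)$-decoder, because the memory can send all of $\K$. The size $M=K$ is always possible, by answering Yes.

\begin{definition}[Cell-probe decoder]
The target set is preprocessed, in an arbitrary way, into a table of $S$ cells of $w$ bits. Given $(\bv Y,g)$, a randomized algorithm adaptively reads at most $p$ cells and then answers.
\end{definition}

The number of probes is a lower bound on the running time of a random access machine with $S$ words of $w$ bits. Sending addresses one way and cell contents the other \cite{MNSW} turns a cell-probe decoder into an $(a,b)$-decoder with
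\begin{equation}\label{eq:sim}
a=p\lceil\log S\rceil+1,\qquad b=pw .
\end{equation}
The last definition follows the hashing models of \cite{Dub,ALRW}.

\begin{definition}[Bucket decoder]
A bucket decoder is a finite family of pairs $(\mathcal A_s,F_s)$ with $\mathcal A_s\subset[\![M]\!]$ and $F_s\subset\R^n$. The family may depend on the code, on $g$ and on coins, but not on $\K$. Bucket $s$ stores $\K\cap\mathcal A_s$ and is opened when $\bv Y\in F_s$. We require that a sent target is found in an opened bucket with probability at least $1-e_1$. The \emph{work} is the number of entries in the opened buckets, $\sum_s 1\{\bv Y\in F_s\}\,|\K\cap\mathcal A_s|$. The decoder has \emph{overlap} $U$ if every message lies in at most $U$ of the sets $\mathcal A_s$, and every output in at most $U$ of the sets $F_s$.
\end{definition}

\section{DKI Capacity of the GSF With Limited Decoding Cost}\label{sec:results}

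\subsection{Main Results}

Define
\[
\Lambda_-=\min\Big\{\frac n{\log 2K},\ \frac a{\log(2+K/b)}+\frac b{K\log 2K}\Big\},\qquad
\Lambda_+=\min\Big\{\frac n{\log 2K},\ \frac a{\log(2+K/b)}+\frac bK\Big\}.
\]

\begin{theorem}\label{th:main}
Consider the GSF with $\gamma>0$, and fix $e_1,e_2>0$ with $e_1+e_2<1$. As $n\to\infty$, uniformly over integers $1\le K\le2^n$ and $a,b\ge1$,
\begin{equation}\label{eq:main}
\frac n2\log(1+\Lambda_-)-O(n\log\log n)\ \le\ \log M^*(n,K,a,b)\ \le\ \frac n2\log(1+\Lambda_+)+O(n\log\log n).
\end{equation}
The two sides agree up to $O(n\log\log n)$ whenever $b\le K$. If $K$ is bounded by a fixed polynomial in $n$, then for all $a$ and $b$,
\begin{equation}\label{eq:poly}
\log M^*(n,K,a,b)=\frac n2\log\min\Big\{n,\ a+\frac bK\Big\}+O(n\log\log n).
\end{equation}
\end{theorem}

Fix $\kappa,\omega,\tau\ge0$, and let $K=\lceil n^\kappa\rceil$, $w=\lceil n^\omega\log n\rceil$ and $p=\lceil n^\tau\rceil$. A rate $R$ is \emph{achievable} if, for all $e_1,e_2>0$ and all large $n$, there is a DKI code of size at least $2^{(n\log n)R}$ whose cell-probe decoder has these parameters and $S=n^{O(1)}$ cells. Let $\mathbb C(\kappa,\omega,\tau)$ be the supremum of the achievable rates.

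\begin{theorem}\label{th:probe}
For the GSF with $\gamma>0$, and for $0\le\kappa\le\omega$ and $\tau\ge0$,
\[
\mathbb C(\kappa,\omega,\tau)=\tfrac12\min\{1,\ \omega+\tau-\kappa\}.
\]
The converse holds for all fixed errors with $e_1+e_2<1$, even with $S=2^{n^{o(1)}}$ cells.
\end{theorem}

\begin{theorem}\label{th:bucket}
Consider the GSF with $\gamma>0$. Fix $R>0$ and $e_1<1$, and let $n$ be large. Take any $K\le2^n$, any codebook of size at least $2^{(n\log n)R}$, and any bucket decoder with overlap $U$. Then for some gain, target set and sent message, the expected work is at least
\[
\frac{(1-e_1)^2}{8}\;K\;U^{-72\sqrt\Gamma\,n^{-R}} .
\]
\end{theorem}

\begin{proof}[Proof of Theorems \ref{th:main}--\ref{th:bucket}]
Section~\ref{sec:ach} proves the achievability parts of \eqref{eq:main} and Theorem~\ref{th:probe}. Section~\ref{sec:conv} proves their converses and Theorem~\ref{th:bucket}. The remaining claims of Theorem~\ref{th:main} follow from \eqref{eq:main}. If $b\le K$, then $\Lambda_+\le\Lambda_-+1$. If $K$ is polynomial, then $1+\Lambda_-$ and $1+\Lambda_+$ are both within a factor $O(\log n)$ of $\min\{n,a+b/K\}$.
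\end{proof}

\begin{remark}
The results contain the following special cases.
\begin{itemize}
\item[$\blacklozenge$] \textbf{One message per cell.} For $\omega=1$ and $\kappa\le1$, a single probe gives capacity $\frac{1-\kappa}2$. The value $\frac12$ is reached only for $\tau\ge\kappa$, when the decoder can read the entire target list.
\item[$\blacklozenge$] \textbf{Unit $K$.} Let $0<R<\frac12$, with words of $O(\log n)$ bits and polynomial memory. By \eqref{eq:sim} and \eqref{eq:poly}, every DI decoder needs time $n^{2R-o(1)}$. The decoder of Section~\ref{sec:ach} uses $n^{2R+o(1)}$ output symbols and operations.
\item[$\blacklozenge$] \textbf{Oblivious access.} If the probed addresses do not depend on $(\bv Y,g)$, we may take $a=1$ in \eqref{eq:sim}. Our cell-probe decoder is of this kind, and its analysis does not use $\kappa\le\omega$. The capacity of such decoders is therefore $\frac12\min\{1,(\omega+\tau-\kappa)^+\}$ for all $\kappa,\omega,\tau\ge0$.
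\item[$\blacklozenge$] \textbf{Compressed output.} Suppose that the front end forwards $\lceil n^\beta\rceil$ bits to a unit that knows the targets and decides, so that $b=1$. For $K=\lceil 2^{n^\alpha}\rceil$, $0\le\alpha\le1$ and $\beta\ge0$, the capacity is $\frac12(\min\{1,\beta\}-\alpha)^+$.
\end{itemize}
\end{remark}

\subsection{Achievability}\label{sec:ach}

The proof has two steps.
\begin{itemize}
\item \textbf{Step 1:} We construct a codebook in which each codeword is separated from all others by a few linear tests with bounded coefficients.
\item \textbf{Step 2:} We evaluate these tests on a random sample of coordinates, and count the bits that the two units exchange.
\end{itemize}
Here $n$ is large, $\varepsilon=\min\{e_1,e_2\}$, and implied constants depend only on $\Gamma$ and $\varepsilon$.

\subsubsection*{Codebook Construction}

Let $q$ be a power of two with $2\le q\le n$. Put $L=\lfloor\log\log q\rfloor+1$ and $q_\ell=2^{\lfloor 2^{-\ell}\log q\rfloor}$ for $0\le\ell\le L$. Then $q_0=q$ and $q_L=1$. Moreover, $q_{\ell+1}$ divides $q_\ell$, and $q_{\ell+1}^2\ge q_\ell/2$.

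\begin{lemma}\label{lem:code}
There are words $\bv u_1,\dots,\bv u_M\in\{0,\dots,q-1\}^n$ with $\log M\ge n(\log q-5L)$ and the following property. Let $\bv r_{j,\ell}=\bv u_j\bmod q_\ell$, taken coordinatewise. For all $i\ne j$ there is an $\ell<L$ with
\begin{equation}\label{eq:sep}
\langle \bv u_j-\bv u_i,\ \bv r_{j,\ell}\rangle\ \ge\ nq_\ell/4 .
\end{equation}
\end{lemma}

\begin{proof}
For $0\le\ell<L$, let $\mathcal D_\ell$ be a maximal subset of $\{0,\dots,q_\ell/q_{\ell+1}-1\}^n$ with pairwise distances at least $2\sqrt n$. The number of integer points in a ball of radius $2\sqrt n$ is at most the volume of a ball of radius $\frac52\sqrt n$. This volume is at most $(\frac52\sqrt{2\pi e})^n\le11^n$. Hence $|\mathcal D_\ell|\ge(q_\ell/(11q_{\ell+1}))^n$.

The words $\bv u=\sum_{\ell<L}q_{\ell+1}\bv d_\ell$ with digits $\bv d_\ell\in\mathcal D_\ell$ are distinct, and there are at least $q^n11^{-nL}$ of them. As in Behrend's construction \cite{Beh}, classify them by the $L$ integers $\|\bv u\bmod q_\ell\|^2$ and keep a largest class. There are at most $(nq^2)^L\le2^{nL}$ classes, which gives the bound on $M$.

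Let $\ell$ be the least index at which the digits of $\bv u_i$ and $\bv u_j$ differ. Then
\[
\bv u_j-\bv u_i=\bv r_{j,\ell}-\bv r_{i,\ell}=q_{\ell+1}(\bv d_{j,\ell}-\bv d_{i,\ell})+(\bv r_{j,\ell+1}-\bv r_{i,\ell+1}),
\]
so $\|\bv u_j-\bv u_i\|\ge 2\sqrt n\,q_{\ell+1}-\sqrt n\,q_{\ell+1}$. Since $\|\bv r_{j,\ell}\|=\|\bv r_{i,\ell}\|$, the left side of \eqref{eq:sep} equals $\frac12\|\bv u_j-\bv u_i\|^2$. This is at least $\frac12nq_{\ell+1}^2\ge\frac14nq_\ell$.
\end{proof}

\subsubsection*{Encoding}

Message $i$ is sent as $\bv c_i=\sqrt P\,\bv u_i/q$. Every symbol has power at most $P$.

\subsubsection*{Decoding}

The front end normalizes the output to $q\bv Y/(g\sqrt P)=\bv u_i+\bv N$. The entries of $\bv N$ are independent centered Gaussians of variance at most $q^2/\Gamma$. Let $\hat{\bv Y}$ be this vector with each entry rounded to the nearest multiple of $\frac1{16}$.

For $\eta\in(0,\frac12)$, the \emph{test at level $\eta$} uses a uniformly random set $\T\subset[\![n]\!]$ of size
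\[
m(\eta)=\Big\lceil \frac{2048\,q^2\ln(1/\eta)}{\min\{1,\Gamma\}}\Big\rceil ,
\]
which must be at most $n$. Writing $m=m(\eta)$, message $j$ \emph{passes} if
\[
\Theta_{j,\ell}=\frac1m\sum_{s\in\T}(u_{j,s}-\hat Y_s)\,\frac{r_{j,\ell,s}}{q_\ell}\ \le\ \frac18\qquad\text{for all }\ell<L .
\]
The test needs only the entries of $\bv u_j$ and $\hat{\bv Y}$ on $\T$.

\subsubsection*{Error Analysis}

Suppose that $i$ is sent. The statistic $\Theta_{j,\ell}$ is the sum of the sample mean
\[
G_{i,j,\ell}(\T)=\frac1m\sum_{s\in\T}(u_{j,s}-u_{i,s})\,\frac{r_{j,\ell,s}}{q_\ell},
\]
a rounding error of size at most $\frac1{32}$, and a noise term. Given $\T$, the noise term is a centered Gaussian of variance at most $q^2/(\Gamma m)$. Each of its two tails beyond $\frac1{32}$ therefore has probability at most $\eta$. As $G_{i,i,\ell}=0$,
\begin{equation}\label{eq:t1}
\Pr(i\text{ fails})\le L\eta .
\end{equation}

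For $j\ne i$, take $\ell$ from \eqref{eq:sep}. The terms of $G_{i,j,\ell}$ lie in $[-q,q]$, and its mean is at least $\frac14$. Hoeffding's inequality for sampling without replacement \cite{Hoe} gives
\begin{equation}\label{eq:bad}
\Pr\big(G_{i,j,\ell}(\T)<\tfrac3{16}\big)\le e^{-m/(512q^2)}\le\eta .
\end{equation}
Outside this event, $j$ can pass only if the noise term is at most $-\frac1{32}$. Hence
\begin{equation}\label{eq:t2}
\Pr(j\text{ passes})\le2\eta .
\end{equation}

By Markov's inequality, the restriction $\hat{\bv Y}_\T$ has norm $O(q\sqrt m)$ with probability at least $1-\varepsilon/4$. On this event it takes one of $(O(q))^m$ values, by the volume estimate used in Lemma~\ref{lem:code}. So the front end can send $\hat{\bv Y}_\T$ with $O(m\log q)$ bits. On the complementary event it signals an overflow, and the answer is No.

Let $\eta_0=\varepsilon/(8KL)$ and $m_0=m(\eta_0)$. We use three decoders.
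\begin{itemize}
\item[(A)] The memory sends the entries on $\T$ of all $K$ target words, using $Km_0\log q$ bits. The front end answers Yes if some target passes at level $\eta_0$.
\item[(B)] The front end sends $\hat{\bv Y}_\T$, using $O(m_0\log q)$ bits. The memory answers Yes if some target passes at level $\eta_0$.
\item[(C)] Suppose that $b\ge n^2$. Put $N=\lfloor b/n^2\rfloor$ and $\eta_1=\frac\varepsilon{16L}\min\{1,N/K\}$. The front end sends its sample for a test at level $\eta_1$. If more than $N$ targets pass, the answer is No. Otherwise the memory names those that pass, which takes at most $Nn^2\le b$ bits. The front end answers Yes if one of them also passes a new test at level $\eta_0$.
\end{itemize}
In all three cases, \eqref{eq:t2} bounds the type II error by $2K\eta_0\le\varepsilon$. In (C), the expected number of targets other than $i$ that pass the first test is at most $\varepsilon N/8$. The list is thus too long with probability at most $\varepsilon/8$. By \eqref{eq:t1}, the type I error is at most $\frac\varepsilon4+\frac\varepsilon8+\frac\varepsilon{16}+\frac\varepsilon8\le\varepsilon$ in all three cases.

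\subsubsection*{Lower Bound in Theorem~\ref{th:main}}

If $\Lambda_-<4\log^3n$, the bound is trivial. Otherwise let $q$ be the largest power of two with $q^2\le\Lambda_-/\log^3n$. Then $m_0=O(q^2\log(2K)\log n)\le n$, and Lemma~\ref{lem:code} gives
\[
\log M\ge\frac n2\log(1+\Lambda_-)-O(n\log\log n).
\]
If this $M$ is below $K$, the trivial code of size $K$ suffices. Otherwise there are two cases.

If $b/(K\log2K)\ge\Lambda_-/2$, use (A). The memory sends $O(Kq^2\log(2K)\log^2n)=O(b/\log n)$ bits, and the front end sends one.

If not, then $a/\log(2+K/b)\ge\Lambda_-/2$. Use (B) when $b<n^2$ and (C) when $b\ge n^2$; note that $\eta_1\ge\eta_0/2$, so $m(\eta_1)=O(m_0)\le n$. In both decoders, the level $\eta$ of the transmitted sample satisfies $\ln(1/\eta)=O(\log(2+K/b)+\log n)$. The front end therefore sends $O(q^2\log(2+K/b)\log^2n)=O(a/\log n)$ bits.

In each case both budgets are met for large $n$.

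\subsubsection*{Lower Bound in Theorem~\ref{th:probe}}

Let $0<R<\frac12\min\{1,\omega+\tau-\kappa\}$, and let $q$ be the least power of two above $n^R\log^6n$. Then $\log M\ge Rn\log n$ and $m_0=n^{2R+o(1)}\le n$.

As in \cite{New}, we restrict $\T$ to a short list. Draw $N_0=\lceil6\ln(2M)/\eta_0\rceil$ independent sets. For a fixed pair $(i,j)$, the Chernoff bound shows that the event in \eqref{eq:bad} holds for more than $2\eta_0N_0$ of them with probability at most $e^{-\eta_0N_0/3}\le(2M)^{-2}$. So there is one list for which this happens for no pair. When $\T$ is uniform on that list, \eqref{eq:t1} is unchanged and \eqref{eq:t2} holds with $3\eta_0$, for every gain. Both errors of decoder (A) remain at most $\varepsilon$.

For each listed set, the table stores the string that the memory would send in (A). It has $Km_0\log q=n^{\kappa+2R+o(1)}\le pw$ bits, so it fits in $p$ cells. The table has $pN_0=n^{O(1)}$ cells. The decoder picks a listed set at random, reads its cells, and performs $O(Km_0L)$ operations. Thus $R$ is achievable.

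\subsection{Converse Proof}\label{sec:conv}

The proof has two steps.
\begin{itemize}
\item \textbf{Step 1:} In any large codebook we find a prior that has small atoms and strong concentration (Lemmas~\ref{lem:prior} and~\ref{lem:moment}).
\item \textbf{Step 2:} We draw the targets from this prior. A decoder with little communication then cannot tell a target from an independent message (Lemma~\ref{lem:indist}).
\end{itemize}

Fix $g\in\G$ with $g^2\le2\gamma^2$, and divide the output by $\sigma$. The codewords become $\bv x_i=g\bv c_i/\sigma$, with $\|\bv x_i\|^2\le2n\Gamma$, and message $i$ has output law $W_i=\mathcal N(\bv x_i,I_n)$. For $t>0$, consider also a second channel with laws $V_i=\mathcal N(\bv x_i,tI_n)$. For a distribution $\nu$ on messages, write $V_\nu=\sum_i\nu_iV_i$.

\begin{lemma}\label{lem:prior}
For every $t>0$ and $1\le N\le M$, there is a distribution $\mu$ on $[\![N]\!]$ with the following properties, where $J\sim\mu$ and $\bv V\sim V_J$ given $J$.
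\begin{itemize}
\item[(a)] $0<\mu_i\le(4+8\Gamma/t)^{n/2}/N$ for all $i$.
\item[(b)] $D(V_\nu\|V_\mu)\le\frac12D(\nu\|\mu)$ for every distribution $\nu$ on $[\![N]\!]$.
\item[(c)] For every $1$-Lipschitz $f$ and $\theta\in\R$, we have $\ln\E\,e^{\theta(f(\bv V)-\E f(\bv V))}\le t\theta^2$. In particular, $\operatorname{Var}f(\bv V)\le2t$.
\item[(d)] $I(J;\bv V)\le n/2$. If $\bv Y\sim W_J$ given $J$, then $I(J;\bv Y)\le nt/2$.
\end{itemize}
\end{lemma}

Let $Q=\sum_i\mu_iW_i$ be the output law under this prior.

\begin{lemma}\label{lem:moment}
If $r\ge1$ and $4rt<1$, then for every $F\subset\R^n$,
\[
\big(\E\,W_J(F)^r\big)^{1/r}\le2\,Q(F)^{1-4rt}.
\]
\end{lemma}

These lemmas are proved in Appendices~\ref{app:prior} and~\ref{app:moment}. Now fix $\delta\in(0,\frac1{10}]$, and suppose that
\begin{equation}\label{eq:dense}
M\ \ge\ \frac{2K}\delta\,(4+8\Gamma/t)^{n/2}.
\end{equation}
Apply Lemma~\ref{lem:prior} with $N=M-K\ge M/2$, so that $\mu_i\le\delta/K$ for all $i$. Draw the entries of $\bv J=(J_1,\dots,J_K)$ independently from $\mu$. Let $\K$ consist of these messages, completed to size $K$ by a fixed rule from the last $K$ messages of the code. We compare two experiments:
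\begin{itemize}
\item under $\PP_0$, the sent message is drawn from $\mu$ independently of $\bv J$;
\item under $\PP_1$, the sent message is $J_k$, where $k$ is uniform on $[\![K]\!]$.
\end{itemize}

\begin{lemma}\label{lem:indist}
There are constants $c>0$ and $C\ge2$, depending only on $\delta$, such that every $(a,b)$-protocol satisfies $\PP_0(\No)-\PP_1(\No)\le4\delta$ under each of the following conditions:
\begin{itemize}
\item[(i)] $t\le c\,\log(2K)/n$;
\item[(ii)] $K\ge Cb$ and $t\le c\,\min\{1,\ \log(2+K/b)/a\}$;
\item[(iii)] $t\le c\,/\big((a+b/K)\log^2(2n)\big)$.
\end{itemize}
\end{lemma}

This lemma is proved in Appendix~\ref{app:indist}.

\subsubsection*{Upper Bounds in Theorems~\ref{th:main} and~\ref{th:probe}}

Take $\delta=(1-e_1-e_2)/10$, and suppose that a DKI code satisfies \eqref{eq:dense}. Under $\PP_0$, the sent message lies in $\K$ with probability at most $\delta$. Therefore
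\[
\PP_0(\No)-\PP_1(\No)\ge(1-e_2-\delta)-e_1=9\delta .
\]
Some value of the coins gives a protocol with at least this gap. By Lemma~\ref{lem:indist}, inequality \eqref{eq:dense} must fail for every $t$ that satisfies (i), (ii) or (iii). Since $K\le2^n$, every such $t$ gives
\[
\log M\le\frac n2\log(1+1/t)+O(n).
\]

Condition (i) allows $1/t=O(n/\log2K)$. If $K\ge Cb$, condition (ii) allows $1/t=O(1+a/\log(2+K/b))$. If $K<Cb$, then $\log(2+K/b)=O(1)$, and condition (iii) allows
\[
1/t=O\Big(\Big(\frac a{\log(2+K/b)}+\frac bK\Big)\log^2n\Big).
\]
So we can always take $1/t=O((1+\Lambda_+)\log^2n)$, which proves the upper bound in \eqref{eq:main}.

For Theorem~\ref{th:probe}, the simulation \eqref{eq:sim} gives $a\le n^{\tau+o(1)}$ and $b/K=n^{\omega+\tau-\kappa+o(1)}$. As $\kappa\le\omega$, we have $a+b/K\le n^{\omega+\tau-\kappa+o(1)}$, and \eqref{eq:poly} gives the converse.

\subsubsection*{Proof of Theorem~\ref{th:bucket}}

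Take $\delta=\frac1{10}$ and $t=80\Gamma n^{-2R}$. For large $n$ we have $(2K/\delta)^{2/n}\le5$ and $5(4+8\Gamma/t)\le n^{2R}$, so \eqref{eq:dense} holds. Put $\theta=2\sqrt t$, which is at most $\frac14$ for large $n$. H\"older's inequality and Lemma~\ref{lem:moment} with $r=1/\theta$ give
\[
\E\big[1\{J\in\mathcal A_s\}\,W_J(F_s)\big]\le2\big(\mu(\mathcal A_s)Q(F_s)\big)^{1-\theta}.
\]
Let $X=\sum_s\mu(\mathcal A_s)Q(F_s)$. Both $\sum_s\mu(\mathcal A_s)$ and $\sum_sQ(F_s)$ are at most $U$. We sum over $s$ and apply H\"older's inequality with weights $1-2\theta,\theta,\theta$. Averaging over the coins with Jensen's inequality then gives
\[
1-e_1\le2(\E X)^{1-2\theta}U^{2\theta},\qquad\text{hence}\qquad \E X\ge\tfrac14(1-e_1)^2U^{-4\theta}.
\]
Message $j$ lies in $\K$ with probability $1-(1-\mu_j)^K\ge K\mu_j/2$. Under $\PP_0$ the output has law $Q$ and is independent of $\K$, so the expected work is at least $\frac K2\E X$. Some target set and sent message attain this average. Finally, $4\theta\le72\sqrt\Gamma\,n^{-R}$.

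\section{Summary and Future Directions}\label{sec:summary}

For polynomial $K$, we found the largest DKI codebook for the GSF as a function of the communication inside the receiver, up to $O(\log\log n)$ bits per channel use. The formula is that of a transmission code whose signal-to-noise ratio is multiplied by $\min\{n,a+b/K\}$. Thus the super-exponential gain of deterministic identification requires a growing amount of work at the receiver. In the range $K=n^\kappa$, $\kappa\le1$, this gives the exact capacity for $n^\tau$ probes into a polynomial table of message-sized cells. The following questions remain open.

\begin{itemize}
\item \textbf{Short Cells.} For $\kappa>\omega$ and adaptive probes, our results give only
\[
\tfrac12\min\{1,(\omega+\tau-\kappa)^+\}\le\mathbb C(\kappa,\omega,\tau)\le\tfrac12\min\{1,\tau\}.
\]
\item \textbf{Very Large Target Sets.} For superpolynomial $K$ and $b>K$, the quantities $\Lambda_-$ and $\Lambda_+$ can differ by a factor of order $\log K$.
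\item \textbf{Linear Term.} The error $O(n\log\log n)$ hides the trade-off for codebooks of exponential size.
\item \textbf{Other Channels.} The converse uses the Gaussian law of the noise. The Poisson channel is a natural next case.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:prior}}\label{app:prior}

Let $I(\nu)$ be the mutual information across the channel $(V_i)$ with input law $\nu$. Choose $\mu$ to maximize the continuous function $H(\nu)-2I(\nu)$ over distributions on $[\![N]\!]$, and let $\Phi$ be the maximum.

We first bound $\Phi$ from below. Let $J'$ be uniform on $[\![N]\!]$, and let $\bv V',\bv V''$ be conditionally independent outputs with law $V_{J'}$. The Gaussian capacity formula gives $H(J'|\bv V'')\ge\ln N-\frac n2\ln(1+2\Gamma/t)$. Given $\bv V''$, the differential entropy of $\bv V'$ is at most that of $\bv V'-\bv V''\sim\mathcal N(0,2tI_n)$. Hence $I(J';\bv V'|\bv V'')\le\frac n2\ln2$. Averaging $H(\nu)-2I(\nu)$ over the posterior $\nu$ of $J'$ given $\bv V''$ yields
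\begin{equation}\label{eq:Phi}
\Phi\ge\ln N-\tfrac n2\ln(4+8\Gamma/t).
\end{equation}

\emph{Parts (a) and (b).} Let $D_i=D(V_i\|V_\mu)$, which is finite and non-negative. Since $\sum_i\nu_iD_i=I(\nu)+D(V_\nu\|V_\mu)$, every $\nu$ satisfies
\begin{equation}\label{eq:gibbs}
H(\nu)-2\sum_i\nu_iD_i\ \le\ \Phi-2D(V_\nu\|V_\mu),
\end{equation}
with equality at $\nu=\mu$. So $\mu$ maximizes the left side, with value $\Phi$. By the Gibbs variational principle, $\mu_i=e^{-\Phi-2D_i}$. Together with \eqref{eq:Phi}, this gives (a). It also shows that the left side of \eqref{eq:gibbs} equals $\Phi-D(\nu\|\mu)$, which gives (b).

\emph{Part (c).} Assume that $\E f(\bv V)=0$, and let $\psi(\theta)=\ln\E\,e^{\theta f(\bv V)}$. Gaussian concentration \cite[Thm.~5.5]{BLM} states that $\ln V_ie^{\theta f}\le\theta V_if+t\theta^2/2$. Hence $\psi(\theta)\le t\theta^2/2+\ln\E\,e^{\theta V_Jf}$. We now pass to the dual form of (b), as is standard for strong data processing inequalities \cite{AG}. By the Donsker--Varadhan formula,
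\[
\ln\E\,e^{\theta V_Jf}=\max_\nu\big[\theta V_\nu f-D(\nu\|\mu)\big]\le2\max_\nu\big[\tfrac\theta2V_\nu f-D(V_\nu\|V_\mu)\big]\le2\psi(\theta/2).
\]
Iterating $s$ times gives $\psi(\theta)\le\frac{t\theta^2}2(1+\frac12+\dots+2^{1-s})+2^s\psi(2^{-s}\theta)$. The last term tends to $\theta\psi'(0)=0$, so $\psi(\theta)\le t\theta^2$. The variance bound follows by letting $\theta\to0$.

\emph{Part (d).} Applying (c) to each coordinate gives $\E\|\bv V-\E\bv V\|^2\le2nt$, and so $\E\|\bv x_J-\E\bv x_J\|^2\le nt$. Across Gaussian noise of variance $v$, the mutual information is at most $\E\|\bv x_J-\E\bv x_J\|^2/(2v)$. Take $v=t$ and $v=1$. \qed

\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

We may assume that $0<Q(F)<1$. Note that $t<\frac14$. Split the unit channel noise as
\begin{equation}\label{eq:split}
\bv Z=\bxi+\bv Z',\qquad \bxi\sim\mathcal N(0,tI_n),\quad \bv Z'\sim\mathcal N(0,(1-t)I_n)\ \text{ independent}.
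\end{equation}
Let $\varphi(\bv v)=\Pr(\bv v+\bv Z'\in F)\in(0,1)$ and $u=\sqrt{2\ln(1/\varphi)}$. Then $W_j(F)=V_j\varphi$, so $\E\,W_J(F)^r\le\E\,\varphi(\bv V)^r$ by Jensen's inequality.

We claim that $u$ is $\sqrt2$-Lipschitz. We have $\nabla\ln\varphi(\bv v)=\bv z/(1-t)$, where $\bv z=\E[\bv Z'\mid\bv v+\bv Z'\in F]$. For every $\bv y\in\R^n$, Jensen's inequality gives
\[
e^{\langle\bv y,\bv z\rangle}\le \E\,e^{\langle\bv y,\bv Z'\rangle}/\varphi(\bv v)=e^{(1-t)\|\bv y\|^2/2}/\varphi(\bv v).
\]
The choice $\bv y=\bv z/(1-t)$ yields $\|\bv z\|\le\sqrt{1-t}\;u(\bv v)$. Thus $\|\nabla u\|=\|\nabla\ln\varphi\|/u\le\sqrt2$.

Let $\bar u=\E u(\bv V)$. By Lemma~\ref{lem:prior}(c), $\operatorname{Var}u(\bv V)\le4t$, and so
\[
Q(F)=\E\,e^{-u(\bv V)^2/2}\ge e^{-\bar u^2/2-2t}.
\]
Using $u^2\ge\bar u^2+2\bar u(u-\bar u)$ and Lemma~\ref{lem:prior}(c) again,
\[
\E\,\varphi(\bv V)^r\le e^{-r\bar u^2/2}\,\E\,e^{-r\bar u(u(\bv V)-\bar u)}\le e^{-\frac{r\bar u^2}2(1-4rt)}\le\big(e^{2t}Q(F)\big)^{r(1-4rt)} .
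\]
Since $e^{2t}\le2$, the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:indist}}\label{app:indist}

For a node $v$ of the protocol, let $F_v$ be the set of outputs consistent with the moves of the front end on the path to $v$. Let $\mathcal S_v$ be the set of values of $\bv J$ consistent with the moves of the memory on that path. The protocol reaches $v$ exactly on $F_v\times\mathcal S_v$. Leaves are denoted by $\pi$, and the leaf reached by $\Pi$.

We twice use the following standard bound. If $\lambda=d\PP/d\PP'$, then the negative part of $\ln\lambda$ has $\PP$-mean at most $1/e$. Hence, for $h>0$,
\begin{equation}\label{eq:tail}
\PP(\ln\lambda>h)\le\big(D(\PP\|\PP')+1\big)/h .
\end{equation}

\subsection*{Condition (i)}

This is a soft covering argument. Let $\lambda(j,\cdot)=dW_j/dQ$. As laws of $(\bv J,\bv Y)$, the measure $\PP_1$ has density $\frac1K\sum_k\lambda(J_k,\bv Y)$ with respect to $\PP_0$. Convexity, Pinsker's inequality and Lemma~\ref{lem:prior}(d) give
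\[
\mathrm{TV}(\PP_0,\PP_1)\le\sqrt{nt}/2 .
\]

For a second bound, note that under $\PP_0$ and given $\bv Y$, the terms $\lambda(J_k,\bv Y)$ are i.i.d.\ with mean one. Split each term according to whether it exceeds $\sqrt K$. The average of the small parts has conditional variance at most $K^{-1/2}$. The mean of a large part is the probability that $\lambda(J,\bv Y)>\sqrt K$ when $\bv Y\sim W_J$. By \eqref{eq:tail}, for $K\ge2$,
\[
\mathrm{TV}(\PP_0,\PP_1)\le\tfrac12K^{-1/4}+\frac{nt+2}{\ln K}.
\]
Under (i), $nt\le c\log2K$. For small $c$, the second bound is at most $\delta$ for all $K$ above some $K_0(\delta)$, and the first is at most $\delta$ for all $K\le K_0(\delta)$.

\subsection*{Condition (ii)}

This is a rectangle argument in the style of \cite{MNSW,AIP}, with Lemma~\ref{lem:moment} supplying the expansion. Put $\alpha_\pi=Q(F_\pi)$ and $\beta_\pi=\Pr(\bv J\in\mathcal S_\pi)$, so that $\PP_0(\pi)=\alpha_\pi\beta_\pi$. A fixed $\bv J$ is consistent with at most $2^a$ leaves, and a fixed output with at most $2^b$. Hence $\sum_\pi\beta_\pi\le2^a$ and $\sum_\pi\alpha_\pi\le2^b$. Call a leaf \emph{large} if $\alpha_\pi\ge\delta2^{-a}$ and $\beta_\pi\ge\delta2^{-b}$. The other leaves have total $\PP_0$-probability at most $2\delta$.

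Fix a large leaf and let $\lambda(j)=W_j(F_\pi)/\alpha_\pi$, which has mean one under $\mu$. For small $c$, Lemma~\ref{lem:moment} with $r=2$ gives
\[
\E\lambda(J)^2\le4(2^a/\delta)^{16t}\le8\sqrt{K/b}.
\]
Since $\lambda\ge0$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the Chernoff method gives
\[
\Pr\Big(\frac1K\sum_k\lambda(J_k)\le1-\delta\Big)\le\exp\Big(-\frac{K\delta^2}{2\,\E\lambda(J)^2}\Big)\le\exp\Big(-\frac{\delta^2\sqrt C\,b}{16}\Big).
\]
For large $C$, this is at most $\delta^22^{-b}\le\delta\beta_\pi$. Therefore
\[
\PP_1(\pi)=\alpha_\pi\,\E\Big[1\{\bv J\in\mathcal S_\pi\}\,\frac1K\sum_k\lambda(J_k)\Big]\ge(1-\delta)^2\,\PP_0(\pi).
\]
Summing over the large leaves labelled No gives $\PP_1(\No)\ge\PP_0(\No)-4\delta$.

\subsection*{Condition (iii)}

We use the following published result.

\begin{fact}[{\cite[Eq.~(10), from Thms.~4 and~5]{HLPS}}]\label{fact}
Let $(\bv X_1,\bv X_2)$ consist of $n$ i.i.d.\ pairs of standard jointly Gaussian variables with correlation $\rho$. Two parties holding $\bv X_1$ and $\bv X_2$ run an interactive protocol with private coins and transcript $\Pi$. Let $P^\rho$ be the law of $(\bv X_1,\Pi)$. Then $D(P^\rho\|P^0)\le\rho^2I(\Pi;\bv X_1,\bv X_2)$, where the mutual information is evaluated at correlation $\rho$.
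\end{fact}

A \emph{strategy} is a map $B$ from nodes to $[0,1]$ that equals $1$ at the root and obeys two rules, where $v0$ and $v1$ are the children of $v$. At a node of the memory, $B_{v0}+B_{v1}=B_v$. At a node of the front end, $B_{v0}=B_{v1}=B_v$. A strategy describes a randomized memory that moves from $v$ to $v0$ with probability $B_{v0}/B_v$. On output $\bv y$, the leaf $\pi$ is then reached with probability $1\{\bv y\in F_\pi\}B_\pi$.

Recall the splitting \eqref{eq:split}, and write $\tilde f(\bv v)=\E f(\bv v+\bv Z')$.

\begin{lemma}[Noise splitting]\label{lem:split}
Let $0<t<1$ and $h\ge0$, and let $\bar B$ be a strategy. Let $\mathcal F$ be a finite family of functions, each of the form
\begin{equation}\label{eq:form}
f(\bv y)=\sum_\pi1\{\bv y\in F_\pi\}\,B^f_\pi\,\phi^f_\pi ,
\end{equation}
where $B^f$ is a strategy with $B^f\le e^h\bar B$, and $0\le\phi^f_\pi\le1$. Then for every message $i$,
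\[
\E\,\max_{f\in\mathcal F}\big|\tilde f(\bv x_i+\bxi)-W_if\big|\ \le\ \sqrt{t(a+h)/2}.
\]
\end{lemma}

\begin{proof}
Define a protocol for two parties who both know $i$. The first holds $\bxi$. It finds the first maximizer $f=f_{\bxi}$ and plays the strategy $B^f$. The second holds $\bv Z$ and plays the front end on $\bv x_i+\bv Z$. Let $\chi(\bxi,\Pi)$ equal $\phi^f_\Pi$ if $\tilde f(\bv x_i+\bxi)\ge W_if$, and $1-\phi^f_\Pi$ otherwise.

If $\bv Z=\bxi+\bv Z'$, then $(\bxi/\sqrt t,\bv Z)$ has correlation $\rho=\sqrt t$, and $\E[\phi^f_\Pi\mid\bxi]=\tilde f(\bv x_i+\bxi)$. If instead $\bv Z$ is independent of $\bxi$, this conditional mean is $W_if$. The left side of the claim is therefore the difference of the means of $\chi$ under $P^\rho$ and $P^0$. As $0\le\chi\le1$, it is at most $\mathrm{TV}(P^\rho,P^0)$.

Let $a(\pi)\le a$ be the number of front-end nodes on the path to $\pi$. The numbers $2^{-a(\pi)}\bar B_\pi$ form a probability distribution on the leaves. For all inputs, the conditional law of $\Pi$ is at most $2^ae^h$ times this distribution. Hence $I(\Pi;\bxi,\bv Z)\le a+h$. Fact~\ref{fact} and Pinsker's inequality finish the proof.
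\end{proof}

\begin{remark}
For $K=1$, this lemma already explains \eqref{eq:poly}. Let $f_j(\bv y)$ be the probability of Yes for target $j$. Apply the lemma for each value of the coins, with $h=b$ and with $\bar B$ tossing fair coins, and average. By Markov's inequality, the rule $\arg\max_j\tilde f_j(\bv x_i+\bxi)$ returns $i$ except with probability at most $\sqrt{2t(a+b)}/(1-e_1-e_2)$. So the codebook is a \emph{transmission} code once the noise variance is divided by a large multiple of $a+b$.
\end{remark}

\emph{Reduction to one target.} Define the strategies
\[
\bar B_v=\Pr(\bv J\in\mathcal S_v),\qquad B^{k,j}_v=\Pr(\bv J\in\mathcal S_v\mid J_k=j).
\]
Under $\PP_0$, the variables $J_1,\dots,J_K,\bv Y$ are independent. The usual direct sum argument \cite{BJKS} gives
\[
\sum_k\E_{\PP_0}\ln\frac{B^{k,J_k}_\Pi}{\bar B_\Pi}=\sum_kI(J_k;\Pi\mid\bv Y)\le I(\bv J;\Pi\mid\bv Y)\le H(\Pi\mid\bv Y)\le b .
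\]
Put $h=(b/K+1)/\delta$. By \eqref{eq:tail}, for a uniform $k$, the event $B^{k,J_k}_\Pi>e^h\bar B_\Pi$ has $\PP_0$-probability at most $\delta$. Define
\[
f_{k,j}(\bv y)=\sum_{\pi\text{ labelled No}}1\{\bv y\in F_\pi\}\,\min\{B^{k,j}_\pi,\ e^h\bar B_\pi\}\ \in[0,1].
\]
Let $J,J'\sim\mu$ and a uniform $k$ be independent. Without the truncation by $e^h\bar B$, the means of $W_{J'}f_{k,J}$ and $W_Jf_{k,J}$ would be $\PP_0(\No)$ and $\PP_1(\No)$. The truncation lowers the first by at most $\delta$, and does not raise the second. Writing $\Psi(i)=(W_if_{k,j})_{k,j}$, we get
\begin{equation}\label{eq:gap}
\PP_0(\No)-\PP_1(\No)\le\delta+\E\,\|\Psi(J')-\Psi(J)\|_\infty .
\end{equation}

Each $f_{k,j}$ has the form \eqref{eq:form}. To see this, put $B^-_v=\min\{B^{k,j}_v,e^h\bar B_v\}$. We build a strategy $B'$ with $B^-\le B'\le e^h\bar B$ from the root down. At the root take $B'=1$, and at a node of the front end copy the value to both children. At a node $v$ of the memory,
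\[
B^-_{v0}+B^-_{v1}\le B^-_v\le B'_v\le e^h\bar B_{v0}+e^h\bar B_{v1},
\]
so $B'_v$ can be divided between the children within the required limits. Now set $\phi_\pi=B^-_\pi/B'_\pi$ at the leaves labelled No with $B'_\pi>0$, and $\phi_\pi=0$ elsewhere.

Let $\tilde\Psi(\bv v)=(\tilde f_{k,j}(\bv v))_{k,j}$ and $\zeta=\sqrt{t(a+h)/2}$. For the pair $(J,\bv V)$ of Lemma~\ref{lem:prior}, Lemma~\ref{lem:split} now gives
\begin{equation}\label{eq:step}
\E\,\|\tilde\Psi(\bv V)-\Psi(J)\|_\infty\le\zeta .
\end{equation}

\emph{A short path between independent messages.} Start with $J^{(0)}\sim\mu$. Given $J^{(s)}$, draw $\bv V^{(s)}\sim V_{J^{(s)}}$. Then draw $J^{(s+1)}$ from the posterior of $J$ given $\bv V=\bv V^{(s)}$. Both $(J^{(s)},\bv V^{(s)})$ and $(J^{(s+1)},\bv V^{(s)})$ have the law of $(J,\bv V)$. By \eqref{eq:step} and the triangle inequality,
\[
\E\,\|\Psi(J^{(s)})-\Psi(J^{(0)})\|_\infty\le2s\zeta .
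\]
By Lemma~\ref{lem:prior}(b) and data processing, each step of this chain at least halves the divergence from $\mu$. Together with Lemma~\ref{lem:prior}(d), this gives
\[
I(J^{(0)};J^{(s)})\le2^{1-s}I(J^{(0)};J^{(1)})\le2^{-s}n .
\]
Take $s=\lceil\log(n/\delta^2)\rceil$. The law of $(J^{(0)},J^{(s)})$ is then within total variation $\delta$ of $\mu\times\mu$. Since the entries of $\Psi$ lie in $[0,1]$, inequality \eqref{eq:gap} yields
\[
\PP_0(\No)-\PP_1(\No)\le2\delta+2s\zeta .
\]
Finally, $a+h\le\frac2\delta(a+b/K)$, and $s$ is at most a constant times $\log(2n)$. Under (iii) with small $c$, we have $t<1$ and $2s\zeta\le\delta$. This completes the proof of Lemma~\ref{lem:indist}. \qed

\end{document}
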